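# Finite-Sample Ranking of Generative Models via Arbitrary Distances Is Equivalent to Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are compared through their distances to a data distribution that is seen only through samples. Ordering two models looks easier than measuring their distances, since an error common to both scores does not affect the order. The two tasks are known to be equivalent for integral probability metrics. We settle the question for all distances, assuming no linearity, convexity, boundedness or continuity. A distance lets us rank two models to arbitrary accuracy with a distribution-free sample size if and only if it can be estimated, and if and only if the empirical distribution converges uniformly in that distance. For distances that are Hölder continuous in total variation, a ranking rule with $d\cdot\mathrm{poly}(1/\varepsilon)$ samples implies learning with $d\cdot\mathrm{poly}(\log d/\varepsilon)$ samples. The equivalence extends to approximate ranking within any factor below $2^\beta$, where $\beta$ is the Hölder exponent. For Lipschitz distances it extends to any factor below $3$, which is optimal. It fails if any one of the distance axioms is removed.

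## 1 Introduction

Generative models are usually assessed by a distance between their output distribution and the data distribution. Common choices include total variation, Hellinger and Wasserstein distances, the Fréchet distance (FD; Heusel et al., 2017) and the kernel distance (KD; Bińkowski et al., 2018). The numerical value is often of secondary interest. The evaluator mainly wants to know which of two models is closer to the data.

Aiyer et al. (2026a) formalize this distinction. A score is *estimable* if a sample of bounded size approximates its value. It is *strongly evaluable* if such a sample orders any two models up to a small additive error. Estimability implies strong evaluability. The converse holds for bounded integral probability metrics (IPMs), by the results of Aiyer et al. (2026a,b). Their arguments use sets shattered by the test functions that define an IPM. A general distance has no such test functions, and to our knowledge the converse has remained open for general distances.

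There is a reason to doubt the converse. Wang et al. (2023) consider a network of clients with distributions $P_i$, weights $\lambda_i$ and pooled distribution $\bar P=\sum_i\lambda_iP_i$. They prove that

$$\sum_i\lambda_i\,\mathrm{KD}(P_i,Q)=\mathrm{KD}(\bar P,Q)+\sum_i\lambda_i\,\mathrm{KD}(\bar P,P_i).\tag{1}$$

The last term does not depend on the model $Q$. The averaged score therefore gives the centralized ranking without revealing the centralized value. An offset of this kind also defeats the usual lower bounds for estimation: two indistinguishable data distributions may give very different scores and still give the same order.

In this work, we turn the consistency property in (1) into a necessary condition for ranking from samples. Identity (1) says that networks with the same pooled distribution agree on the averaged ranking. We build networks in which a short sample from one random client looks like a sample from the pool. Every rankable distance must be nearly consistent on these networks. We arrange them in mirror-image pairs, so that any model-independent offset is the same in both. A chain of such pairs then forces two independent samples from the same distribution to be close. Our contributions are as follows:

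- We prove that ranking, estimation and learning are equivalent for every distance.
- We bound the sample complexity of learning by a nearly linear function of the sample complexity of ranking at a finer accuracy.
- We extend the factor-3 threshold for IPMs to all distances that are Lipschitz in total variation, and prove a gap for all Hölder distances.
- We show that each distance axiom is needed, and derive lower bounds for ranking by FD and by Wasserstein distances.

## 2 Related Work

The closest works are on the evaluability of generative models. Aiyer et al. (2026a) show that an IPM with binary tests is either estimable or not evaluable within any factor below 3. Aiyer et al. (2026b) extend this dichotomy to bounded real-valued tests. Both statements are special cases of Theorem 3(b) below.

A second group of works studies selection under a particular distance. For total variation, factor 3 is achievable (Yatracos, 1985; Devroye and Lugosi, 2001) and optimal (Bousquet et al., 2019). Aamand et al. (2026) and Kale et al. (2026) give fast, sample-optimal selection algorithms. Modak et al. (2025) prove a lower bound on the factor for the Hellinger distance. We borrow the birthday argument and the sparse mean-zero perturbation of Bousquet et al. These earlier lower bounds compute the distance on an explicit example, which is not possible for an unspecified distance.

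A third group shows that estimating a specific distance is almost as hard as learning. This is known for total variation (Valiant and Valiant, 2011; Jiao et al., 2018) and for Wasserstein distances (Niles-Weed and Rigollet, 2022). Our quantitative bound uses the standard method of Poissonization and moment matching from this literature; see also Wu and Yang (2016). For the reason explained after (1), lower bounds for estimation do not by themselves apply to ranking.

## 3 Preliminaries

Let $\mathcal X$ be a standard Borel space and $\Delta$ the set of all distributions on it. A *score* is a function $D:\Delta\times\Delta\to[0,\infty)$, where the first argument is the data distribution and the second is the model. Scores and algorithms are assumed to be Borel measurable. A *distance* is a score that is symmetric, satisfies the triangle inequality, and has $D(P,P)=0$. For example, $\sqrt{\mathrm{KD}}$ with a bounded kernel and $\sqrt{\mathrm{FD}}$ with bounded features are distances. We write $\mathrm{TV}$ for total variation, and $\widehat P_n,\widehat P_n'$ for the empirical distributions of two independent samples of size $n$ from $P$.

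For $c\ge1$, let $m_c(\varepsilon)$ be the least $m\ge1$ for which some randomized rule has the following property. For all $P,Q_0,Q_1\in\Delta$, given $Q_0,Q_1$ and $m$ i.i.d. draws from $P$, it returns with probability at least $9/10$ an index $e$ such that

$$D(P,Q_e)\le c\,D(P,Q_{1-e})+\varepsilon .$$

We consider four properties of $D$.

1. It is **$c$-rankable** if $m_c(\varepsilon)<\infty$ for all $\varepsilon>0$.
2. It is **estimable** if for every $\varepsilon>0$ some rule, given $Q$ and a sample from $P$ of fixed size, approximates $D(P,Q)$ within $\varepsilon$ with probability at least $9/10$, for all $P,Q$.
3. It is **learnable** if for every $\varepsilon>0$ some estimator $R\in\Delta$, computed from a sample of fixed size, has $\sup_P\mathbb E\,D(P,R)\le\varepsilon$.
4. It is **uniformly convergent** if $N(\varepsilon)<\infty$ for all $\varepsilon>0$. Here $N(\varepsilon)$ is the least $n_0\ge 1$ such that $\sup_P\mathbb E\,D(P,\widehat P_n)\le\varepsilon$ for all $n\ge n_0$.

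Majority votes and medians raise the confidence to any level. Hence 1-rankability is the strong evaluability of Aiyer et al. (2026a), and $c$-rankability is their $c$-weak evaluability.

A *modulus* for $D$ is a nondecreasing function $\tau:(0,\infty)\to(0,1/200]$ such that $\mathrm{TV}(P,Q)\le\tau(\varepsilon)$ implies $D(P,Q)\le\varepsilon$. Every $c$-rankable distance has one (Lemma 2).

## 4 Ranking of Generative Models from Finite Samples

We regard a random distribution $P_e$ as a random client of a network. Given the models, its conditional mean is the pooled distribution, and the conditional mean of $D(P_e,Q)$ is the averaged score. The next lemma says that two networks whose samples look alike cannot have clearly opposite averaged rankings. All proofs are in the Appendix.

**Lemma 1.** *Let $m=m_c(\eta)<\infty$. Let $P_0,P_1,Q_0,Q_1$ be random distributions and, given these, let $S_e$ consist of $m$ i.i.d. draws from $P_e$. Suppose the laws of $(Q_0,Q_1,S_0)$ and $(Q_0,Q_1,S_1)$ are within $1/2$ in total variation. Suppose also that, for $e=0,1$,*

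$$\mathbb E\,\big(D(P_e,Q_e)-u\big)_+\le\sigma,\qquad \mathbb E\,\big(v-D(P_e,Q_{1-e})\big)_+\le\sigma .$$

*Then $v\le cu+\eta+16(1+c)\sigma$.*

### 4.1 Ranking with Factor One

**Theorem 1.** *For every distance $D$, the following are equivalent: (a) $D$ is 1-rankable; (b) $D$ is estimable; (c) $D$ is learnable; (d) $D$ is uniformly convergent.*

Thus, whenever a distance allows arbitrary models to be ranked accurately, a model that memorizes a large enough sample is nearly perfect in that distance. The next theorem bounds the size of that sample.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $D$ be a distance with modulus $\tau$, let $\varepsilon>0$, and let $L\ge1$ be an integer. Put $\eta=\varepsilon\,\tau(\varepsilon)/(4L^2)$. Then*

$$N(2500\,\varepsilon)\le C\left[\Big(\frac{L^2\,m_1(\eta)}{\tau(\eta)}\Big)^{1+1/L}+\frac{L^4}{\tau(\eta)^4}\right].$$

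**Corollary 1.** *Suppose a distance satisfies $D\le C_0\mathrm{TV}^\beta$ with $\beta>0$, and $m_1(\varepsilon)\le d\,\varepsilon^{-a}$ for all $\varepsilon\in(0,1)$, where $d\ge2$. Then $N(\varepsilon)\le d\,(C_1\log d/\varepsilon)^{b}$ for all $\varepsilon\in(0,1)$, where $C_1$ and $b$ depend only on $C_0,\beta,a$.*

**Remark 1.** A logarithmic gap between ranking and learning does occur. On $k$ points and at fixed accuracy, total variation can be estimated from $O(k/\log k)$ samples (Valiant and Valiant, 2011; Jiao et al., 2018), whereas $N(1/4)\ge k/2$.

### 4.2 Ranking with a Multiplicative Factor

A non-estimable distance might still be rankable within a factor close to one. Hölder continuity rules this out.

**Theorem 3.** *Let $D$ be a distance that is $c$-rankable and not estimable.*

*(a) If $D\le C_0\mathrm{TV}^\beta$ for some $C_0$ and $\beta\in(0,1]$, then $c\ge2^\beta$.*

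*(b) If $D\le C_0\mathrm{TV}$ for some $C_0$, then $c\ge3$.*

Part (b) covers all bounded IPMs, as well as nonlinear distances such as the Lévy–Prokhorov metric. Part (a) also covers the Hellinger distance and, on bounded domains, Wasserstein and Fréchet distances. On an infinite domain, $\mathrm{TV}^\beta$ is $3^\beta$-rankable and not estimable. Hence (b) is sharp, and the gap in (a) must vanish as $\beta\to0$.

### 4.3 Scores That Are Not Distances

Outside the class of distances, ranking can be strictly easier than estimation. The first two examples behind the next proposition use a model-independent nuisance term, as in (1).

**Proposition 1.** *Let $\mathcal X=[0,1]$. For each of the three distance axioms, there is a bounded score that satisfies the other two, is 1-rankable, and is not estimable. For any $\gamma>0$, the example that omits the triangle inequality can be chosen to satisfy $D(P,R)\le(1+\gamma)(D(P,Q)+D(Q,R))$.*

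**Remark 2.** It also matters that the distributions are unrestricted, as they are in Aiyer et al. (2026a). For densities on $[0,1]$ bounded by 2, least-squares cross-validation (Rudemo, 1982) ranks models in $L_2$. Yet the $L_2$ distance to the uniform density is not estimable, because the data may be uniform on a random half of the cells of a fine grid.

## 5 Results for Standard Evaluation Scores

For a kernel with $k(x,x)\le1$ we have $\mathbb E\,\mathrm{KD}(P,\widehat P_n)\le1/n$, so ranking by KD has a cost independent of the dimension. Theorem 2 shows that FD and the Wasserstein distances $W_r$ behave differently. Recall that

$$\mathrm{FD}(P,Q)=\|\mu_P-\mu_Q\|^2+\mathrm{Tr}\big(C_P+C_Q-2(C_P^{1/2}C_QC_P^{1/2})^{1/2}\big),$$

where $\mu$ and $C$ denote means and covariances.

**Corollary 2.** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$. For every $\gamma\in(0,1)$ and $r\ge1$ there are $\eta_0,c_0>0$, independent of $d$, such that $m_1(\eta_0)\ge c_0d^{1-\gamma}$ for FD and $m_1(\eta_0)\ge c_02^{(1-\gamma)d}$ for $W_r$. For FD, $O(d)$ samples suffice at any fixed accuracy.*

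These lower bounds hold even though both models are known exactly and only their order is requested.

## 6 Conclusion

We showed that, for every distance between distributions, accurate distribution-free ranking is possible exactly when estimation and learning are possible. For Hölder distances, their costs agree up to polylogarithmic factors and a polynomial change in accuracy. The proofs rest on the consistency between averaged and pooled scores that any finite-sample ranking rule enforces.

Two quantitative questions remain. We have not optimized the loss of accuracy in Theorem 2. Also, for $\beta<1$ we locate the optimal threshold in Theorem 3(a) only within $[2^\beta,3^\beta]$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By Markov's inequality, with probability at least $7/8$ we have both $D(P_e,Q_e)\le u+16\sigma$ and $D(P_e,Q_{1-e})\ge v-16\sigma$. If the conclusion fails, then $1-e$ is an incorrect answer on this event. The rule therefore returns $e$ on input $(Q_0,Q_1,S_e)$ with probability at least $\frac78\cdot\frac9{10}=\frac{63}{80}$. Its probabilities of returning $0$ on the two inputs differ by at least $46/80>1/2$, a contradiction. ∎

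### A.2 Continuity and Concentration

**Lemma 2.** *If a distance $D$ is $c$-rankable, then $\tau(\varepsilon)=1/(200\,m_c(\varepsilon))$ is a modulus. If a distance has any modulus $\tau$, then for all $\varepsilon>0$,*

$$D(P,Q)\le\varepsilon\big(1+\mathrm{TV}(P,Q)/\tau(\varepsilon)\big).\tag{2}$$

*In particular, $D$ is bounded.*

*Proof.* Suppose $D(P,Q)>\varepsilon$, and give the rule the models $P$ and $Q$. If the data come from either one, the rule must identify it with probability $9/10$. Hence $m_c(\varepsilon)\,\mathrm{TV}(P,Q)\ge4/5$, which proves the first claim. For (2), divide the segment from $P$ to $Q$ into $\lceil\mathrm{TV}(P,Q)/\tau(\varepsilon)\rceil$ equal pieces and use the triangle inequality. ∎

We use the following consequence of the Efron–Stein inequality. If a function of independent variables changes by at most $\kappa_i$ when the $i$th variable changes, then its variance is at most $\frac14\sum_i\kappa_i^2$.

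**Lemma 3.** *Let $D$ be a distance with modulus $\tau$, and let $\theta=\tau(\eta)$. Let $P_z,Q_z$ depend on finitely many independent variables $z_i$. Suppose that changing $z_i$ moves each of them by at most $b_i$ in total variation, and that $\sum_ib_i^2\le\theta^2$. Then $D(P_z,Q_z)$ has standard deviation at most $2\eta$.*

*Proof.* Put $f(z)=D(P_z,Q_z)$ and $\ell(z,z')=(2\eta/\theta)\sum_ib_i\mathbf 1\{z_i\ne z_i'\}$. By (2), $|f(z)-f(z')|\le2\eta+\ell(z,z')$. The universally measurable function $g(z)=\inf_{z'}[f(z')+\ell(z,z')]$ thus satisfies $0\le f-g\le2\eta$, so $f-g$ has standard deviation at most $\eta$. Changing $z_i$ changes $g$ by at most $2\eta b_i/\theta$, so $g$ also has standard deviation at most $\eta$. ∎

### A.3 Proof of Theorem 1

Let $\omega(t)=\sup\{D(P,Q):\mathrm{TV}(P,Q)\le t\}$.

**Lemma 4.** *Let $D$ be a $c$-rankable distance. For all integers $k\ge1$ and all $\eta>0$, there is a weighted empirical distribution $R$, with fixed sample size and weights, such that for every $P$,*

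$$\mathbb E\,D(P,R)\le c^{k+1}\big(\omega(2^{-k})+97(k+1)\eta\big).$$

*Proof.* Let $m=m_c(\eta)$ and $\theta=\tau(\eta)$. Put $a_0=2^{-k}$ and $a_j=2^{j-1-k}$ for $1\le j\le k$. These weights sum to one, and $a_j=a_0+\dots+a_{j-1}$ for $j\ge1$. Choose integers

$$n_0\ge\max\{4m^2,\,2/\theta^2\},\qquad n_j\ge(n_0+\dots+n_{j-1})/\theta .$$

For $0\le j\le k$, let $A_j,B_j$ be mutually independent blocks of $n_j$ i.i.d. points from $P$. We identify each block with its empirical distribution. Define

$$R=\sum_{l=0}^ka_lA_l,\qquad R_j=\sum_{l\le j}a_lB_l+\sum_{l>j}a_lA_l,\qquad h_j=\mathbb E\,D(R,R_j).$$

Then $h_0\le\omega(2^{-k})$. A point in block $l$ has weight $a_l/n_l$, and $2\sum_la_l^2/n_l\le\theta^2$. By Lemma 3, $D(R,R_j)$ and $D(P,R)$ have standard deviation at most $2\eta$.

*The two networks.* Fix $1\le j\le k$, and set $Q_0=R_{j-1}$ and $Q_1=R_j$. Let $s=n_0+\dots+n_{j-1}$. Obtain $P_0$ from $R$ by replacing the $s$ points of $A_0,\dots,A_{j-1}$ with $s$ points drawn without replacement from $B_j$, keeping the weights. Define $P_1$ in the same way with $A_j$ and $B_j$ exchanged throughout. This exchange swaps $Q_0$ and $Q_1$, so $(P_1,Q_1,Q_0)$ has the same law as $(P_0,Q_0,Q_1)$.

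*Their samples look alike.* Condition on all the blocks. The replaced points have total weight $a_j$, so both networks have the pooled distribution

$$\bar P=a_j(A_j+B_j)+\sum_{l>j}a_lA_l .$$

A draw from $P_0$ selects one of its labelled points, and each has weight at most $1/n_0$. The probability that $m$ draws repeat a label is at most $m^2/(2n_0)$. If no label repeats, the draws that fall on replaced points form a sample without replacement from $B_j$. This is within $m^2/(2n_j)$ in total variation of a sample with replacement. The conditional law of $S_0$ is therefore within $m^2/n_0\le1/4$ of $\bar P^{\otimes m}$. The same holds for $S_1$.

*Their averaged scores.* Since $B_j$ does not occur in $Q_0$, the pair $(P_0,Q_0)$ has the law of $(R,R_{j-1})$. Next, replace the $s$ selected points of $B_j$ by fresh points in $Q_1$ only. This moves $Q_1$ by at most $s/n_j\le\theta$ in total variation, and turns $(P_0,Q_1)$ into a pair with the law of $(R,R_j)$. Hence $D(P_0,Q_1)$ is within $\eta$ of a copy of $D(R,R_j)$. Lemma 1, with $u=h_{j-1}$, $v=h_j$ and $\sigma=3\eta$, gives

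$$h_j\le c\,(h_{j-1}+97\eta).$$

*The last step.* The distribution $R_k$ is an independent copy of $R$. Take $P_0=Q_0=P$, $P_1=R$ and $Q_1=R_k$. Unless a label repeats, draws from $R$ are i.i.d. from $P$ and independent of $R_k$. Lemma 1, with $u=h_k$, $v=\mathbb E\,D(P,R)$ and $\sigma=2\eta$, gives $\mathbb E\,D(P,R)\le c(h_k+97\eta)$. Combining these $k+1$ inequalities proves the lemma. ∎

If $D$ is 1-rankable, Lemma 2 gives $\omega(t)\to0$ as $t\to0$. Choosing first $k$ and then $\eta$ in Lemma 4 proves (a)⇒(c). The bound $|D(R,Q)-D(P,Q)|\le D(P,R)$ and Markov's inequality give (c)⇒(b). Estimating both distances within $\varepsilon/2$, each with confidence $19/20$, gives (b)⇒(a). The implication (d)⇒(c) is immediate. Finally, (a)⇒(d) follows from Lemma 2 and Theorem 2, whose proof below does not use Theorem 1. ∎

### A.4 Proof of Theorem 2 and Corollary 1

The birthday argument above costs $m^2$ points. To reduce this cost, we use random weights with matching moments.

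**Lemma 5.** *Let $\theta\in(0,1)$ and $K=L^2/\theta$. There are finitely supported random variables $T_0,T_1\in[0,K]$ with $\Pr(T_e\ne e)\le\theta$ and $\mathbb ET_0=\mathbb ET_1\le L^2$ such that, whenever $0\le2sK\le1$,*

$$\sum_{k\ge0}\big|\Pr(\mathrm{Poi}(sT_0)=k)-\Pr(\mathrm{Poi}(sT_1)=k)\big|\le(2sK)^{L+1}.\tag{3}$$

*Proof.* For a polynomial $p$ of degree at most $L$, the Markov brothers' inequality gives $|p(1)-p(0)|\le(2L^2/K)\max_{[0,K]}|p|$. By finite-dimensional duality, there is a finitely supported signed measure $\nu$ on $[0,K]$, of total variation norm at most $2\theta$, with $\int p\,d\nu=p(1)-p(0)$ for all such $p$. Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $a\le\theta$. Let

$$T_0\sim\frac{\delta_0+\nu_+}{1+a},\qquad T_1\sim\frac{\delta_1+\nu_-}{1+a}.$$

Their first $L$ moments agree, and $\mathbb ET_0\le\theta K=L^2$. Expanding the exponential in the Poisson probabilities bounds the left side of (3) by

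$$\sum_{l>L}\frac{(2s)^l}{l!}\,\big|\mathbb ET_0^l-\mathbb ET_1^l\big|\le\sum_{l>L}\frac{(2sK)^l}{l!}\le(2sK)^{L+1}.\qquad∎$$

**Parameters.** We may assume that $m=m_1(\eta)$ is finite. Put

$$\theta=\tau(\eta),\qquad K=L^2/\theta,\qquad J=\lceil3L^2/\tau(\varepsilon)\rceil,\qquad\lambda=40m .$$

Then $J\eta\le\varepsilon$ and $2\le J\le4K$. Let $n$ be a multiple of $J$ with

$$n\ge n_*:=\max\{(160mK)^{1+1/L},\;32K^2/\theta^2\}.$$

With $s=\lambda/n$ we have $\lambda\le n$, $2sK\le1$ and

$$n\,(2sK)^{L+1}\le1/4.\tag{4}$$

**Normalization and Poissonization.** For a finite measure $W$, let $|W|$ be its mass and $\overline W=W/|W|$. Set $\overline W=P$ if $W=0$. For $W'\ne0$, the triangle inequality gives

$$\mathrm{TV}(\overline W,\overline{W'})\le\|W-W'\|_1/|W'|.\tag{5}$$

A Poisson process of intensity $\lambda W$, listed in random order, is an i.i.d. sample from $\overline W$ of size $\mathrm{Poi}(\lambda|W|)$. If $|W|\ge1/2$, Chebyshev's inequality shows that this size is below $m$ with probability less than $0.06$. Consequently, the first hypothesis of Lemma 1 holds for $P_e=\overline{W_e}$ under the following condition:

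> $(\ast)$ We have $\Pr(|W_e|<1/2)\le0.03$ for $e=0,1$, and the laws of the two mixed Poisson processes, taken jointly with $(Q_0,Q_1)$, are within $1/4$ in total variation.

Indeed, $1/4+2(0.03+0.06)<1/2$.

**Step 1: two independent samples are close.** Let $A_1,\dots,A_J,B_1,\dots,B_J$ be independent blocks of $n/J$ i.i.d. points from $P$. For a block $A$, write $[A]=\frac1n\sum_{x\in A}\delta_x$. Let $[A;T]$ be this measure with each point's weight multiplied by an independent copy of $T$. For $0\le j\le J$, put

$$G_j=\sum_{i\le j}[B_i]+\sum_{i>j}[A_i].$$

Thus $G_0$ and $G_J$ are independent copies of $\widehat P_n$. At stage $j\in\{1,\dots,J\}$, take $Q_0=G_{j-1}$, $Q_1=G_j$ and $P_e=\overline{W_e}$, where

$$W_e=\sum_{i\ne j}[A_i]+[A_j;T_{1-e}]+[B_j;T_e].$$

Exchanging $A_j$ and $B_j$ shows that $u_j:=\mathbb E\,D(P_e,Q_e)$ and $v_j:=\mathbb E\,D(P_e,Q_{1-e})$ do not depend on $e$.

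We always have $|W_e|\ge1-1/J\ge1/2$. Given the points, the Poisson counts of the labelled points are independent. Their laws under $W_0$ and $W_1$ differ only at the $2n/J\le n$ points of $A_j$ and $B_j$. So (3) and (4) give $(\ast)$.

Treat each of the $2n$ points, together with its weight, as one variable. By (5), changing it moves $P_e$ and each model by at most $4K/n$ in total variation. Since $2n(4K/n)^2\le\theta^2$, Lemmas 3 and 1 give

$$v_j\le u_j+65\eta.\tag{6}$$

We now connect consecutive stages. At every stage, $P_0$ consists of $J-1$ unweighted blocks, one $T_1$-weighted block and one $T_0$-weighted block. For $1\le j<J$, let $h_j$ be the expected distance from such a distribution to a model made of $J-j$ of its unweighted blocks and $j$ fresh independent blocks.

- At stage $j$, replace in the model $G_j$ each point of $B_j$ whose $T_0$-weight is nonzero by a fresh point. The remaining points of $B_j$ have weight zero in $P_0$, so the modified block is independent of $P_0$ and of the other blocks. The expected distance is now $h_j$. The model moved by at most $\theta$ in expected total variation, so (2) gives $|v_j-h_j|\le2\eta$.

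- At stage $j+1$, the model $G_j$ contains the $T_1$-weighted block $A_{j+1}$ and omits the unweighted block $A_1$. Swap the points of these two blocks at every position where the $T_1$-weight equals one. This preserves the joint law of points and weights, and leaves $P_0$ unchanged. It turns $G_j$ into a model within expected total variation $\theta$ of $G_j-[A_{j+1}]+[A_1]$. The latter has expected distance $h_j$ from $P_0$. Hence $|u_{j+1}-h_j|\le2\eta$.

Together with (6), these bounds give $v_J\le u_1+69J\eta\le u_1+69\varepsilon$. At every stage,

$$\mathbb E\|W_0-G_0\|_1\le\frac{\mathbb E|T_1-1|+\mathbb ET_0}{J}\le\frac{3L^2}{J}\le\tau(\varepsilon).$$

By (2) and (5), $\mathbb E\,D(P_0,G_0)\le2\varepsilon$. Applying this at stages $1$ and $J$ yields

$$\mathbb E\,D(\widehat P_n,\widehat P_n')\le2\varepsilon+v_J\le73\varepsilon.\tag{7}$$

**Step 2: one sample is close to $P$.** Write $\pi_e(t)=\Pr(T_e=t)$, and define new random measures

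$$W_e=\pi_e(0)\,P+\sum_{t>0}\frac tn\,\Pi_{e,t}.$$

Here the $\Pi_{e,t}$ are independent Poisson processes with intensities $(n\pi_e(t)/t)P$. The term indexed by $t$ has expected mass $\pi_e(t)$, so $\mathbb E\|W_0-P\|_1\le2\theta$. Generate $\Pi_{1,1}$ and $\widehat P_n$ from the same i.i.d. sequence. Then

$$\mathbb E\|W_1-\widehat P_n\|_1\le\theta+\frac1n\,\mathbb E\big|\mathrm{Poi}(n\pi_1(1))-n\big|\le2\theta+n^{-1/2}\le3\theta .$$

In particular, $\Pr(|W_e|<1/2)\le6\theta\le0.03$. For $P_e=\overline{W_e}$, (2) and (5) give

$$\mathbb E\,D(P_0,P)\le4\eta,\qquad\mathbb E\,D(P_1,\widehat P_n)\le4\eta.\tag{8}$$

Take $Q_0=P$ and $Q_1=\widehat P_n'$, independent of everything else. Group the points of the process of intensity $\lambda W_e$ by the labelled atom that produced them. Points produced by the term $\pi_e(0)P$ count as groups of size one. By the Poisson marking theorem, the locations of the groups of each size $k\ge1$ form independent Poisson processes, with intensities

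$$\frac{\lambda}{k}\,\Pr\big(\mathrm{Poi}(sT_e)=k-1\big)\,P .$$

The total variation between two Poisson processes is at most the $L_1$ distance between their intensities. By (3) and (4), this is at most $\lambda(2sK)^{L+1}\le1/4$. Thus $(\ast)$ holds.

Let $\rho=\mathbb E\,D(P,\widehat P_n)$. By (7) and (8), $\mathbb E\,D(P_e,Q_e)\le77\varepsilon$. By (8) and Lemma 3, $\mathbb E(\rho-D(P_e,Q_{1-e}))_+\le6\eta$. Lemma 1, with $u=0$, $v=\rho$ and $\sigma=77\varepsilon$, gives $\rho\le2465\varepsilon$.

For an arbitrary integer $n\ge2n_*$, discard fewer than $J$ points to reach a multiple of $J$ that is at least $n_*$. This moves $\widehat P_n$ by at most $J/n\le\theta$ in total variation, and so by at most $\eta$ in $D$. Hence $N(2500\varepsilon)\le\lceil2n_*\rceil$, which proves Theorem 2.

For Corollary 1, take $\tau(\varepsilon)=\min\{(\varepsilon/C_0)^{1/\beta},1/200\}$ and $L=\lceil\log_2d\rceil$, and apply the theorem at accuracy $\varepsilon/2500$. Both $1/\eta$ and $1/\tau(\eta)$ are polynomially bounded in $L/\varepsilon$, and $d^{1+1/L}\le2d$. ∎

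### A.5 Proof of Theorem 3

**Part (a).** If $c<2^\beta$, then $c^{k+1}\omega(2^{-k})\le C_0\,c\,(c2^{-\beta})^k\to0$. By Lemma 4, $D$ is learnable and hence estimable, a contradiction.

**Part (b).** Rescale so that $D\le\mathrm{TV}$. Let $r_n=\sup_P\mathbb E\,D(\widehat P_n,\widehat P_n')$. Apply Lemma 1 with $P_0=Q_0=P$, $P_1=\widehat P_n$ and $Q_1=\widehat P_n'$. The birthday bound and the variance bound give, for every $\eta>0$ and $n\ge m_c(\eta)^2$,

$$\mathbb E\,D(P,\widehat P_n)\le c\,r_n+\eta+16(1+c)\,n^{-1/2}.$$

Since $D$ is not estimable, $r_n$ cannot tend to zero. Fix $r\in(0,1]$ and a sequence of pairs $(P,n)$ with $n\to\infty$ and $\mathbb E\,D(\widehat P_n,\widehat P_n')\ge r$. All limits in $n$ below are taken along this sequence.

*A convex functional obtained from $D$.* Define $w:\mathbb R/\mathbb Z\to[0,1]$ by $w(y)=\min\{8y/r,1\}$ on $[0,1/2]$ and $w(y+1/2)=1-w(y)$. This function is piecewise linear with four corners and has Lipschitz constant $\Lambda=8/r$. It takes values in $\{0,1\}$ outside a set of measure $r/4$. For i.i.d. points $X_i,X_i'\sim P$ and $y\in(\mathbb R/\mathbb Z)^n$, put

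$$M(y)=\frac1n\sum_{i=1}^n\big[w(y_i)\,\delta_{X_i}+(1-w(y_i))\,\delta_{X_i'}\big].$$

Let $U$ be uniform on $(\mathbb R/\mathbb Z)^n$ and independent of the points. For a bounded real random variable $\xi$, let $\boldsymbol\xi$ be a vector of $n$ i.i.d. copies, independent of $U$ and the points. Define

$$\phi(\xi)=\limsup_n\,\mathbb E\,D\big(M(U),M(U+\boldsymbol\xi)\big).$$

This depends only on the law of $\xi$, and $\phi(\xi)\le\Lambda\,\mathbb E|\xi|$. For jointly distributed $\xi,\xi'$, the vector $U+\boldsymbol\xi$ is uniform and independent of $(\boldsymbol\xi,\boldsymbol\xi')$. The triangle inequality therefore gives $\phi(\xi+\xi')\le\phi(\xi)+\phi(\xi')$. It follows that

$$\|\xi\|:=\limsup_{t\downarrow0}\,\phi(t\xi)/t$$

is subadditive, positively homogeneous and determined by the law of $\xi$. Moreover $\phi(\xi)\le\|\xi\|\le\Lambda\,\mathbb E|\xi|$, where the first inequality uses $\phi(\xi)\le k\,\phi(\xi/k)$.

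For $s\in(0,1]$, let $\xi_s$ equal $+1$ and $-1$ with probability $s/2$ each, and zero otherwise. Adding $\pm1/2$ to $U_i$ replaces $w(U_i)$ by $1-w(U_i)$. Round these two weights to complementary values in $\{0,1\}$. This turns $M(U)$ and $M(U+\boldsymbol\xi_1/2)$ into independent copies of $\widehat P_n$, and moves each by at most $r/4$ in expected total variation. Hence $\phi(\xi_1/2)\ge r/2$, and

$$\kappa:=\sup_{0<s\le1}\|\xi_s\|/s\in[r,\Lambda].$$

*The two networks.* Fix an integer $H\ge3$, and write $\xi=\xi_s$. Let $Z$ be independent of $\xi$, equal to $1-H$ with probability $1/H$ and to $1$ otherwise. Then $\mathbb EZ=0$. For $t>0$, with products taken coordinatewise, put

$$Q_e=M\big(U+(-1)^et\boldsymbol\xi\big),\qquad\widetilde P_e=M\big(U+(-1)^et\boldsymbol\xi\boldsymbol Z\big).$$

By uniformity of $U$ and symmetry of $\xi$, for both values of $e$,

$$\limsup_n\mathbb E\,D(\widetilde P_e,Q_e)=\phi(t\xi(Z-1)),\qquad\limsup_n\mathbb E\,D(\widetilde P_e,Q_{1-e})=\phi(t\xi(Z+1)).$$

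The expectations themselves also do not depend on $e$.

Obtain $P_e$ from $\widetilde P_e$ by setting $Z_i=0$ whenever $U_i$ is within $tH$ of a corner of $w$. Then $\mathbb E\,\mathrm{TV}(P_e,\widetilde P_e)\le8\Lambda H^2t^2$. Given the points, $U$ and $\boldsymbol\xi$, the weights in $P_e$ are independent across $i$. Since $w$ is affine between corners, both networks have pooled distribution $M(U)$. Draws from $P_0$ and from $P_1$ therefore have the same conditional law unless an index $i$ repeats. For $m$ draws, a repeat has probability at most $m^2/n$.

Changing all the variables with index $i$ changes each of the four distances by at most $2/n$. So Lemma 1 applies with $\sigma=n^{-1/2}$ for all large $n$. Letting $n\to\infty$ and then $\eta\to0$ gives

$$\phi(t\xi(Z+1))\le c\,\phi(t\xi(Z-1))+8(1+c)\Lambda H^2t^2 .$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\|\xi_s(Z+1)\|\le c\,\|\xi_s(Z-1)\|.\tag{9}$$

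*Comparing the two sides.* The variable $\xi_s(Z-1)$ has the law of $H\xi_{s/H}$. The right side of (9) is thus at most $c\kappa s$.

By symmetry, $\xi_s(Z+1)$ has the law of $\xi_s|Z+1|$. Write $|Z+1|=g(V)$, where $V$ is uniform on $\mathbb Z/H\mathbb Z$ and independent of $\xi_s$. The $H$ variables $\xi_s\,g(V+j)$ have the same law, and their average is $\xi_s\,\mathbb E|Z+1|=(3-4/H)\,\xi_s$. By convexity, the left side of (9) is at least $(3-4/H)\|\xi_s\|$.

Divide by $s$ and take the supremum over $s$. This gives $(3-4/H)\kappa\le c\kappa$. Since $0<\kappa<\infty$ and $H$ is arbitrary, $c\ge3$. ∎

### A.6 Proof of Proposition 1

Let $D_0=\sqrt{\mathrm{KD}}$ for a Gaussian kernel. This is a bounded estimable distance that is positive on distinct distributions. Let $a(P)$ be the total mass of the atoms of $P$, and let $\mu_P$ be its mean. Define

$$\begin{aligned}D_1(P,Q)&=D_0(P,Q)+a(P)+a(Q),\\ D_2(P,Q)&=(1+\gamma a(P))\,(1+\gamma a(Q))\,D_0(P,Q),\\ D_3(P,Q)&=\mathbf 1\{\mu_Q<\mu_P\}.\end{aligned}$$

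The score $D_1$ is symmetric and satisfies the triangle inequality. The score $D_2$ is symmetric, vanishes on the diagonal, and satisfies the triangle inequality up to the factor $1+\gamma$. The score $D_3$ vanishes on the diagonal and satisfies the triangle inequality.

For $D_1$ and $D_2$, the unknown $a(P)$ enters through an offset or a bounded positive factor common to both models. Estimating $D_0$ therefore suffices for ranking. For $D_3$, the model with the larger mean is always a correct answer. So all three scores are 1-rankable.

Now let $P$ be uniform on $[0,1]$ and let $Q=\delta_0$. A sample of size $m$ from $P$ is within $m^2/n$ in total variation of a sample from the random distribution $\widehat P_n$. We have $a(P)=0$ and $a(\widehat P_n)=1$, while $D_0(\widehat P_n,Q)\to D_0(P,Q)>0$ in probability. Hence neither $D_1$ nor $D_2$ is estimable. Estimating $D_3$ for $Q=\mathrm{Bernoulli}(1/2)$ would distinguish $\mathrm{Bernoulli}(1/2)$ from $\mathrm{Bernoulli}(1/2+t)$ for all small $t>0$ with one fixed sample size, which is impossible. ∎

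### A.7 Proof of Corollary 2

The score $D=\sqrt{\mathrm{FD}}$ is the 2-Wasserstein distance between the fitted Gaussians, so it is a distance. Gelbrich's (1990) inequality states that $D\le W_2$. On the unit ball, a maximal coupling gives $W_r\le2\,\mathrm{TV}^{1/r}$. Thus $D$ and $W_r$ have moduli independent of $d$. Fix an integer $L\ge1/\gamma$. For either distance, Theorem 2 gives constants $C',\eta>0$, independent of $d$, such that

$$N(1/5)\le C'\,m_1(\eta)^{1+1/L}.\tag{10}$$

For FD, let $P$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, so that $C_P=I/d$. The covariance $\widehat C$ of $\widehat P_n$ has rank at most $n$. Hence $\mathrm{Tr}\,\widehat C^{1/2}\le\sqrt{nT}$, where $T=\mathrm{Tr}\,\widehat C$, and

$$\mathrm{FD}(P,\widehat P_n)\ge1+T-2\sqrt{nT/d}\ge1-n/d .$$

So $N(1/5)\ge d/2$ for $D$. A ranking rule for FD with accuracy $\eta^2$ is a ranking rule for $D$ with accuracy $\eta$, and (10) gives the first bound.

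For $W_r$, let $P$ be uniform on a $1/2$-separated subset of the ball with at least $2^d$ points, which exists by a volume argument. If $n\le2^{d-1}$, at least half of the mass of $P$ lies at distance at least $1/2$ from the sample. Then $W_r(P,\widehat P_n)\ge W_1(P,\widehat P_n)\ge1/4$, and (10) gives the second bound.

Finally, for any $P$ on the unit ball, the covariance term of $\mathrm{FD}(P,\widehat P_n)$ is at most $\|C_P^{1/2}-\widehat C^{1/2}\|_F^2$. By the Powers–Størmer inequality, this is at most the trace norm of $C_P-\widehat C$, and so at most $\sqrt d\,\|C_P-\widehat C\|_F$. Therefore $\mathbb E\,\mathrm{FD}(P,\widehat P_n)=O(\sqrt{d/n})$. Since $\sqrt{\mathrm{FD}}$ is a distance bounded by 2, the plug-in score ranks models at any fixed accuracy with $O(d)$ samples. ∎
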